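# THE MINIMAL NUMBER OF LYAPUNOV VARIABLES IN EXACT HYPERBOLIC FORMULATIONS OF MULTIVARIABLE FREQUENCY DOMAIN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(A,B)$ be a real controllable pair with $n$ states, controllability index $\kappa$, and $A$ Hurwitz. We prove that every exact description of its Kalman–Yakubovich–Popov cone by hyperbolic constraints, of any degree, needs at least $n(n+1)/2-\lfloor(\kappa+1)^2/4\rfloor$ auxiliary variables. An explicit linear matrix inequality attains this number. The same holds for the $H_\infty$-norm as a function of $(C,D)$ when there are at least as many outputs as inputs. At all-pass points of sufficiently rich families of systems, smooth nonconvex eigenvalue formulations with fewer variables have a spurious critical point after a suitable linear perturbation. Finally, for scalar finite impulse response filters of order $n$ and linear matrix inequalities of size at most $r$, where $r\ge n^6$, we determine up to constant factors how many variables a prescribed accuracy requires.

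**Key words.** Lyapunov variables, KYP lemma, $H_\infty$-norm, hyperbolic programming, extended formulations, eigenvalue optimization

**AMS subject classifications.** 90C22, 90C25, 93B36, 14P10

## 1. Introduction.

Gain bounds, passivity, and integral quadratic constraints are all frequency domain inequalities. The Kalman–Yakubovich–Popov (KYP) lemma converts such a semi-infinite constraint into one linear matrix inequality (LMI). The price is a Lyapunov matrix, which for $n$ states adds $n(n+1)/2$ unknowns. In the largest experiment of Apkarian, Noll, and Prot [2], this matrix accounts for 3403 of the 3419 variables. Such growth motivates nonsmooth methods which work directly with frequencies [1, 2], as well as specialized interior-point methods [11, 22].

Are these variables intrinsic to the problem, or an artifact of the lemma? One could hope to exchange them for larger matrices. One could also pass to hyperbolic programming, which retains logarithmic barriers [13, 21] and, according to the recent preprint [19], describes strictly more sets than semidefinite programming.

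The established lower bounds for lifts, surveyed in [9], measure something else. Averkov [4] determines the matrix size needed for sums of squares, and Saunderson [23] extends this approach to other cones through chains of faces. Size does not control the number of variables: the cone of positive semidefinite Hankel matrices obeys the same size bound as its dual, but needs no auxiliary variable. A nonexposed face shows that one auxiliary variable is needed [21], and says nothing more.

We answer the question for all hyperbolic formulations and any number of inputs. For a real controllable pair $(A,B)$ with $A$ Hurwitz and controllability index $\kappa$, the least number of auxiliary variables in an exact description of the KYP cone is

$$\nu(A,B)=\frac{n(n+1)}2-\left\lfloor\frac{(\kappa+1)^2}{4}\right\rfloor \tag{1}$$

(Theorem 9). This is never smaller than $\lfloor n^2/4\rfloor$. A hyperbolic formulation has no Gram matrix whose entries could be counted. We use instead an inequality between faces, valid in every hyperbolicity cone, together with a symmetrization which costs no variables.

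We then examine the two treatments of the $H_\infty$-norm found in [2], Lyapunov variables and finite frequency sets. The number (1) is exact for the norm as a function of $(C,D)$, provided there are at least as many outputs as inputs (Theorem 10). Under a range condition, it also limits smooth nonconvex eigenvalue formulations at all-pass points (Theorem 11). For scalar filters of order $n\ge40$, LMIs of size at most $r$, where $r\ge n^6$, and relative accuracy $\varepsilon$, the least total number of variables has order $n\min\{n,1+\log(1/\varepsilon)/\log r\}$ (Theorem 12).

These results concern descriptions of whole families of constraints. A particular design problem with few parameters may need fewer variables, and no bound on running time is claimed.

Sections 2 and 3 deal with general hyperbolicity cones. Section 4 gives the optimal LMI, and sections 5 and 6 prove its optimality. Sections 7 and 8 treat the $H_\infty$-norm.

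**Notation.** $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices, $\mathbb S^d_+$ its positive semidefinite cone, $\lambda_1$ the largest eigenvalue, and $j=\sqrt{-1}$. The tangent cone of a convex cone $\mathcal S$ at $a\in\mathcal S$ is $\operatorname{cl}(\mathcal S+\mathbb Ra)$. We use four standard facts of semialgebraic geometry [8]: selections can be made semialgebraic, bounded functions of one variable have limits, finite sets in a family have bounded cardinality, and maps with finite fibers do not lower dimension.

## 2. Elements from hyperbolic programming.

A homogeneous polynomial $h$ of degree $r\ge0$ on a finite-dimensional real space $E$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and, for every $y$, all roots of $t\mapsto h(y-te)$ are real. These roots are the *eigenvalues* of $y$. The points without negative eigenvalues form a closed convex cone $\mathcal S$, the *hyperbolicity cone* [10]. The determinant gives $\mathbb S^r_+$. Products of hyperbolicity cones are hyperbolicity cones, so a single constraint covers finitely many.

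The Helton–Vinnikov theorem [14], in the form of [16], states that for any $y,y'\in E$ there are $Y,Y'\in\mathbb S^r$ with

$$h(te+uy+u'y')=h(e)\det(tI+uY+u'Y'). \tag{2}$$

Two familiar facts follow. First, adding an element of $\mathcal S$ does not decrease any of the ordered eigenvalues. Second, $e$ may be replaced by any interior point of $\mathcal S$ without changing the number $\operatorname{neg}(y)$ of negative eigenvalues of $y$.

For $a\in\mathcal S$ put $L(a)=\{y:a\pm\rho y\in\mathcal S\text{ for some }\rho>0\}$. This is the span of the smallest face containing $a$, which is $\mathcal S\cap L(a)$. The next lemma collects facts going back to [3, 17, 21]. We prove it in the form needed here.

**LEMMA 1.** *Let $a\in\mathcal S$ have the eigenvalue $0$ with multiplicity $k$. There are polynomials $h^a$ on $L(a)$ and $h_a$ on $E$ such that*

$$h(y+su)=s^kh^a(y)h_a(u)+O(s^{k+1}),\qquad y\in L(a),\ u\in E. \tag{3}$$

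*The polynomial $h_a$ is hyperbolic with respect to $e$, and its cone is the tangent cone of $\mathcal S$ at $a$. The polynomial $h^a$ is hyperbolic with respect to $a$, and its cone is $\mathcal S\cap L(a)$. Its count of negative eigenvalues satisfies $\operatorname{neg}^a(y)\le\operatorname{neg}(y)$, with equality if $h^a(y)\neq0$.*

*Proof.* (i) By (2), the $k$ smallest eigenvalues of $a+su$ are $s\mu_i(u)+O(s^2)$ as $s\downarrow0$, while the others stay away from $0$. If $y\in L(a)$ is near $a$, then $y-a/2$ and $2a-y$ belong to $\mathcal S$. By monotonicity and homogeneity, the same statement therefore holds for $y+su$, with the same $\mu_i(u)$. Multiplying the eigenvalues gives (3) for such $y$, with $h_a(u)=\prod_i\mu_i(u)$. The choices $u=e$ and $y=a$ show that both factors are polynomials, so (3) extends to all of $L(a)$.

Since $\mu_i(u-te)=\mu_i(u)-t$, the polynomial $h_a$ is hyperbolic with eigenvalues $\mu_i$. These are nonnegative for feasible directions at $a$, and a direction is feasible if they are all positive. This identifies the cone of $h_a$.

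(ii) For $y\in L(a)$, formula (3) gives

$$\sigma^{-k}h\big(y-t(a+\sigma e)\big)\longrightarrow(-t)^kh^a(y-ta)\qquad(\sigma\downarrow0).$$

Both sides have degree $r$ in $t$, so the roots converge. As $a+\sigma e$ is interior to $\mathcal S$, the roots on the left are real, and exactly $\operatorname{neg}(y)$ of them are negative. At least $k$ are zero, by (3). This proves hyperbolicity of $h^a$ and the statement on $\operatorname{neg}^a$. Hence the cone of $h^a$ contains $\mathcal S\cap L(a)$, and its interior lies in $\mathcal S$. ∎

In particular, a linear preimage of $\mathcal S$ is a hyperbolicity cone in its own span. To see this, compose the linear map with $h^a$, where $a$ is the image of a relative interior point of the preimage.

A *lift* of a closed convex cone $\mathcal C$ consists of a hyperbolicity cone $\mathcal S\subset E$ and a linear map $\pi$ on $E$ with $\operatorname{cl}\pi\mathcal S=\mathcal C$. Its number of auxiliary variables is $\dim\ker\pi=\dim E-\dim\mathcal C$. The least such number is denoted by $\operatorname{aux}(\mathcal C)$. A lift is *proper* if $\mathcal S\cap\ker\pi=\{0\}$. In that case $\pi\mathcal S=\mathcal C$.

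**LEMMA 2.** (a) *A lift with $\operatorname{aux}(\mathcal C)$ auxiliary variables is proper.*

(b) *Passing from $\mathcal C$ to a tangent cone or to a linear preimage does not increase $\operatorname{aux}$.*

(c) *If $\mathcal C=\operatorname{cl}\{x:F(x,z)\in\mathcal S_0\text{ for some }z\in\mathbb R^\nu\}$, with $F$ affine and $\mathcal S_0$ a hyperbolicity cone, then $\operatorname{aux}(\mathcal C)\le\nu$.*

*Proof.* (a) Suppose $0\ne a\in\mathcal S\cap\ker\pi$. Intersect the tangent cone at $a$ with a hyperplane complementary to $\mathbb Ra$. This gives a lift with a smaller kernel.

(b) Take a minimal lift. The tangent cone of $\mathcal S$ at $y$ lifts that of $\mathcal C$ at $\pi y$. For a linear map $\sigma$, the cone $\{(x,y):\sigma x=\pi y,\ y\in\mathcal S\}$ lifts $\sigma^{-1}\mathcal C$.

(c) Write $F=F_0+F_1$ with $F_0$ constant and $F_1$ linear. The cone $\{(x,t,z):t\ge0,\ tF_0+F_1(x,z)\in\mathcal S_0\}$ lifts $\mathcal C\times\mathbb R_+$. Apply (b) to $x\mapsto(x,0)$. ∎

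Thus lower bounds for $\operatorname{aux}$ apply in particular to strict and nonstrict LMIs of every size, with or without equality constraints.

## 3. An inequality between faces.

For semidefinite matrices, the relation $x\in L(a)+L(b)$ says that the kernels of $a$ and $b$ are orthogonal with respect to $x$. The following consequence of this orthogonality survives in every hyperbolicity cone. It is essential that $\delta$ does not depend on $b$.

**LEMMA 3.** *Let $a,x\in\mathcal S$. There is $\delta>0$ with the following property. If $b\in\mathcal S$ satisfies $x\in L(a)+L(b)$, and $\varphi$ is a linear functional which is nonnegative on $\mathcal S$ and vanishes at $b$, then*

$$\varphi(a)\ge\delta\varphi(x).$$

*Proof.* Put $c=a+x$, so that $L(a)\subset L(c)$. Choose $\delta>0$ smaller than every positive eigenvalue of $a$ for the polynomial $h^c$ and the direction $c$. Put $u=a-\delta c$. Given $b$, write $c=\alpha+\beta$ with $\alpha\in L(a)$ and $\beta\in L(b)$. Then also $\beta\in L(c)$.

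(i) Apply (2) to $h^c$, representing $c,a,\alpha$ by matrices $I,P,Y$. Since $P\pm\rho Y\succeq0$ for some $\rho>0$, we have $\ker P\subset\ker Y$. Therefore

$$\ker(I-Y)\subset\operatorname{range}Y\subset\operatorname{range}P,$$

and $P-\delta I$ is positive definite on $\ker(I-Y)$. For all small $s>0$, the matrix $I-Y+s(P-\delta I)$ is consequently invertible and has as many negative eigenvalues as $I-Y$. Lemma 1 yields

$$\operatorname{neg}(\beta+su)=\operatorname{neg}^c(\beta+su)=\operatorname{neg}^c(\beta)\le\operatorname{neg}(\beta). \tag{4}$$

(ii) Suppose $\varphi(u)<0$. Then $u$ lies outside the tangent cone at $b$, so $t\mapsto h_b(u-te)$ has a root $\mu<0$. Choose a small $\rho>0$ such that $y=\beta+\rho b$ satisfies $\operatorname{neg}(y)\ge\operatorname{neg}(\beta)$ and $h^b(y)\ne0$. This is possible because $h^b(b)\neq0$. By (3) at $b$, with $k$ the corresponding multiplicity,

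$$s^{-k}h(y+su-ste)\longrightarrow h^b(y)h_b(u-te)\qquad(s\downarrow0),$$

locally uniformly in $t\in\mathbb C$. By Hurwitz's theorem, $y+su$ has an eigenvalue $s\mu+o(s)$. It is negative and tends to zero, so it comes in addition to those which tend to the negative eigenvalues of $y$. By monotonicity,

$$\operatorname{neg}(\beta+su)\ge\operatorname{neg}(y+su)>\operatorname{neg}(\beta)$$

for small $s>0$, contradicting (4). Thus $\varphi(a)\ge\delta\varphi(c)\ge\delta\varphi(x)$. ∎

A first application shows how the inequality counts dimensions.

**PROPOSITION 4.** *Let $V$ be a $d$-dimensional space of real polynomials in any number of variables. Every lift of the cone of sums of squares of elements of $V$ has dimension at least $d(d+1)/2$, which is the dimension of the Gram matrix lift.*

*Proof.* Let $d\geq1$, and take a minimal lift $(\mathcal S,\pi)$. Choose $t_0$ where $V$ does not vanish identically. Then choose points $t_1,t_2,\ldots$ converging to $t_0$ such that evaluations at any $d$ of $t_0,t_1,\ldots$ are independent on $V$. At each step only a proper algebraic set has to be avoided.

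Let $\mathcal F_i=\{y\in\mathcal S:(\pi y)(t_i)=0\}$ and $U_i=\operatorname{span}\mathcal F_0+\operatorname{span}\mathcal F_i$. Suppose $\mathcal F_0$ has codimension less than $d$. Then $\bigcap_{i\ge1}U_i$ is the intersection of fewer than $d$ of the $U_i$. Take $q\in V$ vanishing at the corresponding points, with $q(t_0)=1$, and take $x\in\mathcal S$ with $\pi x=q^2$. Then $x\in U_i$ for all $i\geq1$. For $a$ in the relative interior of $\mathcal F_0$, Lemma 3 gives $(\pi a)(t_i)\ge\delta q(t_i)^2$. In the limit, $0\ge\delta$, a contradiction.

Hence $\mathcal F_0$ has codimension at least $d$. It lifts the cone associated with $\{q\in V:q(t_0)=0\}$, and induction on $d$ finishes the proof. ∎

## 4. A reduced KYP lemma.

Let $A\in\mathbb R^{n\times n}$, $n\ge1$, be Hurwitz, let $B\in\mathbb R^{n\times m}$, and assume $(A,B)$ controllable. The controllability index $\kappa$ is the least integer for which $[B,AB,\ldots,A^{\kappa-1}B]$ has rank $n$. Put $d=n+m$. The *Popov function* of $M\in\mathbb S^d$ is

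$$\Pi_M(\omega)=\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}^HM\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix},$$

and the *KYP cone* is $\mathcal K=\{M:\Pi_M(\omega)\succeq0\text{ for all }\omega\in\mathbb R\}$. The KYP lemma [20] states that

$$\mathcal K=\mathbb S^d_++\mathcal L,\qquad \mathcal L=\left\{\begin{bmatrix}A^\top X+XA&XB\\B^\top X&0\end{bmatrix}:X\in\mathbb S^n\right\}. \tag{5}$$

Here $\dim\mathcal L=n(n+1)/2$, and $\Pi_M=0$ for $M\in\mathcal L$.

Brunovský's normal form [7] provides integers $\kappa=\kappa_1\ge\cdots\ge\kappa_m\ge0$ with sum $n$, and an invertible real matrix $T$, with the following property. The solutions $(x,w)$ of $j\omega x=Ax+Bw$ are the vectors $T\psi(\omega,v)$, where

$$\psi(\omega,v)=\big(v_i(j\omega)^k\big)_{1\le i\le m,\ 0\le k\le\kappa_i},\qquad v\in\mathbb C^m.$$

We work in these coordinates, replacing $M$ by $T^\top MT$. By homogeneity and continuity it suffices to take $v_1=1$. Put

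$$\tau=(\omega,v_2,\ldots,v_m),\qquad \Phi_M(\tau)=\psi^HM\psi.$$

Then $M\in\mathcal K$ if and only if $\Phi_M\ge0$. The vectors $\psi$ span $\mathbb C^d$, so $M\succeq0$ and $\Phi_M=0$ imply $M=0$. By (5), the kernel of $M\mapsto\Phi_M$ is therefore exactly $\mathcal L$.

Identify $\mathbb R^d$ with the space $V$ of tuples $q=(q_1,\ldots,q_m)$ of real polynomials with $\deg q_i\le\kappa_i$, and write

$$q(\tau)=q_1(j\omega)+v_2q_2(j\omega)+\cdots+v_mq_m(j\omega).$$

The image of $\mathcal K$ under $M\mapsto\Phi_M$ is the closed pointed cone

$$\mathcal C=\mathcal C(\kappa_1,\ldots,\kappa_m)=\operatorname{cone}\{|q(\cdot)|^2:q\in V\},\qquad \dim\mathcal C=\frac{d(d+1)}2-\frac{n(n+1)}2. \tag{6}$$

Split $\mathbb R^d$ into its first $\kappa+1$ coordinates and the remaining ones. With $\Sigma=\operatorname{diag}((-1)^k)_{k=0}^{\kappa}$, define

$$E_1=\begin{bmatrix}I&0&0\\0&I&0\end{bmatrix},\qquad E_2=\begin{bmatrix}\Sigma&0&0\\0&0&I\end{bmatrix},\qquad \mathcal M(M)=E_1^\top ME_1+E_2^\top ME_2.$$

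**PROPOSITION 5.** *There is a subspace $\mathcal L'\subset\mathcal L$ of dimension $\nu(A,B)$ such that $M\in\mathcal K$ if and only if $\mathcal M(M+L)\succeq0$ for some $L\in\mathcal L'$.*

*Proof.* First allow all $L\in\mathcal L$. Necessity follows from (5). For sufficiency, write $\psi=(\psi_1,\psi_2)$ and put $\chi=(\psi_1,\psi_2,\bar\psi_2)$. Then $E_1\chi=\psi$ and $E_2\chi=\bar\psi$, so $\chi^H\mathcal M(M+L)\chi=2\Phi_M(\tau)$.

Now $\mathcal M$ annihilates the matrices supported on those entries of the first diagonal block which join an even and an odd index. They form a space of dimension $\lfloor(\kappa+1)^2/4\rfloor$. By the last identity this space lies in $\mathcal L$. Let $\mathcal L'$ be a complement of it in $\mathcal L$. ∎

*Remark.* For $m=1$ this is the classical representation $\sigma_0(t)+t\sigma_1(t)$, with $t=\omega^2$ and sums of squares $\sigma_0,\sigma_1$, of a polynomial which is nonnegative on a half-line; see [18, 22].

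## 5. Symmetrization.

Let $\operatorname{lc}(q)$ be the coefficient of $s^{\kappa_m}$ in $q_m(s)$. There is a linear functional $\Lambda$ with $\Lambda(|q|^2)=\operatorname{lc}(q)^2$. It extracts the coefficient of $\omega^{2\kappa_m}(\operatorname{Re}v_m)^2$ if $m\geq2$, and that of $\omega^{2\kappa}$ if $m=1$. For a proper lift $(\mathcal S,\pi)$ of $\mathcal C$ define the face

$$\mathcal F=\{y\in\mathcal S:\Lambda(\pi y)=0\}.$$

It is a proper lift of the cone obtained from $\mathcal C$ by lowering $\kappa_m$ by one, or by deleting the last index if $\kappa_m=0$.

Suppose $m\ge2$. Let $\mathcal G$ be the group of maps $v_m\mapsto\xi+\eta v_m$, with $\xi\in\mathbb R$ and $\eta>0$, which leave the other coordinates of $\tau$ fixed. It acts on functions by $(g\Phi)(\tau)=\Phi(g^{-1}\tau)$. This action preserves $\mathcal C$: it rescales $q_m$ and adds a multiple of $q_m$ to $q_1$, which is allowed because $\kappa_m\le\kappa_1$. Moreover, $\Lambda(g\Phi)=\eta^{-2}\Lambda(\Phi)$.

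We say that a linear automorphism $R$ of $\mathcal S$ *covers* $g$ if $\pi R=g\pi$. Such an automorphism preserves $\mathcal F$.

**LEMMA 6.** *Let $m\ge2$. Any proper lift of $\mathcal C$ can be replaced by a proper lift of the same dimension which admits linear operators $H_1,H_2$ with the following properties.*

(a) *For all $\xi\in\mathbb R$ and $\eta>0$, $\exp(\xi H_1)$ and $\eta^{H_2}$ are automorphisms of $\mathcal S$ covering translation by $\xi$ and dilation by $\eta$.*

(b) *$H_1^3=0$ and $H_1^2\mathcal S\subset\mathcal F$.*

*Proof.* (i) Fix a linear functional $\ell$ which is positive on $\mathcal C\setminus\{0\}$. Call a lift in $\mathbb R^N$ *normalized* if the unit vectors $e_i$ belong to $\mathcal S$ and

$$\ell(\pi e_i)\le1,\qquad \|y\|_\infty\le\ell(\pi y)\quad\text{for }y\in\mathcal S. \tag{7}$$

Every proper lift becomes normalized in a suitable basis. Indeed, choose $N$ vectors in the compact set $\{y\in\mathcal S:\ell(\pi y)\le1\}$ with the largest absolute determinant, and apply Cramer's rule.

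In a normalized lift, use the direction $e=(1,\ldots,1)$ and scale $h$ so that $h(e)=1$. All eigenvalues of $y$ have modulus at most $\|y\|_\infty$. For fixed degree, $h$ and $\pi$ therefore range over bounded sets.

Consider a convergent sequence of such pairs $(h,\pi)$. The limit polynomial is hyperbolic, and the eigenvalues converge locally uniformly. Hence the cones converge, since a point of the limit cone is moved into the approximating cones by adding multiples of $e$ which tend to zero. Conditions (7) pass to the limit. They also bound the preimages of each point of $\mathcal C$, so the limit is again a normalized lift of $\mathcal C$.

Finally, let $R$ be an isomorphism between the cones of two normalized lifts, with $\pi''R=g\pi'$. Then $\|Re_i\|_\infty\le\ell(g\pi'e_i)$. Thus $R$, and likewise $R^{-1}$, is bounded in terms of $g$ alone. For fixed $g$, such isomorphisms therefore pass to the limit along a subsequence.

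(ii) Let $g_t$ be translation by $t$. Normalize the lifts $(\mathcal S,g_t\pi)$ using bases which depend semialgebraically on $t$. The resulting pairs $(h_t,\pi_t)$ converge as $t\to\infty$. The change of basis from $t$ to $t+\xi$ is an isomorphism $R$ with $\pi_{t+\xi}R=g_\xi\pi_t$. By (i), the limit lift has an automorphism covering $g_\xi$, for every $\xi$.

Repeat this construction, starting from the new lift and using dilations by $t\to\infty$. Comparing $t$ with $\eta t$ shows that all dilations are covered in the limit. Translations form a normal subgroup of $\mathcal G$, so they are covered in each dilated lift, and hence also in the limit. We have obtained a lift in which every element of $\mathcal G$ is covered.

(iii) The pairs $(R,g)$ with $R$ covering $g$ form a closed subgroup of $GL_N\times\mathcal G$ which projects onto $\mathcal G$. The induced map of Lie algebras is onto. This gives $H_1,H_2$ satisfying (a).

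The automorphism group of $\mathcal S$ is semialgebraic, so it has the same Lie algebra as its Zariski closure. That Lie algebra contains the nilpotent Jordan part of each of its elements [6, section 4]. The generator of translations on the span of $\mathcal C$ is nilpotent, and $\pi$ intertwines Jordan parts. We may thus replace $H_1$ by its nilpotent part.

For $y\in\mathcal S$, (7) gives $\|\exp(\xi H_1)y\|_\infty=O(\xi^2)$ as $\xi\to\infty$. Hence $H_1^3=0$, and

$$\tfrac12H_1^2y=\lim_{\xi\to\infty}\xi^{-2}\exp(\xi H_1)y\in\mathcal S.$$

Translations preserve $\Lambda$, so this limit lies in $\mathcal F$. ∎

*Remark.* The compactness in (i) is in the spirit of Benzécri [5], and (ii) imitates the Borel fixed point theorem [6]. Scheiderer [24] uses a different degeneration to rule out semidefinite lifts altogether.

## 6. Counting the variables.

Let $(\mathcal S,\pi)$ be a proper lift of $\mathcal C$, and fix $a$ in the relative interior of $\mathcal F$. Put

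$$\mathcal F_\tau=\{y\in\mathcal S:(\pi y)(\tau)=0\},\qquad U_\tau=\operatorname{span}\mathcal F+\operatorname{span}\mathcal F_\tau.$$

Apply Lemma 3 with $b$ in the relative interior of $\mathcal F_\tau$ and $\varphi(y)=(\pi y)(\tau)$. For every $x\in\mathcal S$ we obtain $\delta>0$, independent of $\tau$, such that

$$x\in U_\tau\quad\Longrightarrow\quad(\pi a)(\tau)\ge\delta\,(\pi x)(\tau). \tag{8}$$

**LEMMA 7.** *If $m=1$ and $\kappa\geq0$, then $\operatorname{codim}\mathcal F\ge\lfloor\kappa/2\rfloor+1$.*

*Proof.* Otherwise $\bigcap_\omega U_\omega=U_{\omega_1}\cap\cdots\cap U_{\omega_k}$ for some $k\le\kappa/2$. Let $q(s)=s^{\kappa-2k}\prod_i(s^2+\omega_i^2)$, and choose $x\in\mathcal S$ with $\pi x=|q|^2$. Then $x$ lies in every $\mathcal F_{\omega_i}$, hence in every $U_\omega$. By (8), $(\pi a)(\omega)\ge\delta|q(j\omega)|^2$ for all $\omega$. This is impossible, since $\pi a$ has degree less than $2\kappa$. ∎

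With several inputs, a zero imposes two real conditions on $q$, and the same argument would lose a factor of two. We show instead that a preimage of a generic $|q|^2$, known only modulo $\operatorname{span}\mathcal F$, determines $q$ up to finitely many choices.

**LEMMA 8.** *If $m\ge2$, $\kappa\ge1$, and the lift is as in Lemma 6, then $\operatorname{codim}\mathcal F\ge d$.*

*Proof.* Write $\tau=(\omega,v',v_m)$. We only use the finitely many $v'\in\mathbb R^{m-2}$ which are zero or a unit coordinate vector. Let $q\in V$ have $\operatorname{lc}(q)\ne0$, choose $x\in\mathcal S$ with $\pi x=|q|^2$, and consider the semialgebraic family

$$Z(\omega,v')=\{v_m\in\mathbb C\setminus\mathbb R:x\in U_{(\omega,v',v_m)}\}.$$

(i) These sets are bounded for all large $\omega$. Indeed, $\pi a=\sum_i|p^i|^2$ with $\operatorname{lc}(p^i)=0$. For large $\omega$ we therefore have $\delta|q_m(j\omega)|^2>\sum_i|p^i_m(j\omega)|^2$. The inequality in (8) then fails for large $|v_m|$.

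(ii) Whenever $Z(\omega,v')$ is bounded, it is finite. Consider its part in the upper half-plane; the lower one is treated in the same way. Put $U=U_{(\omega,v',j)}$. By Lemma 6(a),

$$U_{(\omega,v',\xi+j\eta)}=\exp(\xi H_1)\,\eta^{H_2}\,U.$$

By Lemma 6(b), the point $\xi+j\eta$ thus belongs to $Z(\omega,v')$ if and only if $\eta^{-H_2}(x-\xi H_1x)\in U$. Modulo $U$ this reads

$$P(\eta)=\xi Q(\eta), \tag{9}$$

with vector functions $P,Q$ which are real analytic on $(0,\infty)$.

At a solution we have $Q(\eta)\ne0$, since otherwise a whole horizontal line would solve (9). So $\eta$ determines $\xi$. If there were infinitely many solutions, their ordinates would contain an interval, by semialgebraicity. Then $P(\eta)$ and $Q(\eta)$ would be linearly dependent for all $\eta>0$, by analyticity. Equation (9) would be solvable for every $\eta$ outside the discrete zero set of $Q$, contrary to boundedness.

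Consequently there is a number $K$ such that $|Z(\omega,v')|\le K$ for all large $\omega$.

(iii) For $p\in V$ with $p_m\ne0$, the equation $p(\omega,v',v_m)=0$ defines a rational function

$$v_m=\zeta_{p,v'}(\omega)=-\frac{p_1(j\omega)+\sum_{1<i<m}v_ip_i(j\omega)}{p_m(j\omega)}.$$

Let $V_0$ consist of the $p$ such that $\operatorname{lc}(p)\ne0$, the $p_i$ have no common factor, and none of the $\zeta_{p,v'}$ is real-valued. Each condition holds off a proper algebraic subset of $V$. For the last one, this is shown by $p=(s,0,\ldots,0,1)$, which uses $\kappa\geq1$. Hence $V_0$ is semialgebraic of dimension $d$.

Choose semialgebraically $x(p)\in\mathcal S$ with $\pi x(p)=|p|^2$. Fix $q\in V_0$, and apply (i) and (ii) to $x=x(q)$. Suppose $p\in V_0$ and $x(p)-x(q)\in\operatorname{span}\mathcal F$. At every zero $\tau$ of $p$ we have $x(p)\in\mathcal F_\tau$, and so $x(q)\in U_\tau$. Thus $\zeta_{p,v'}(\omega)\in Z(\omega,v')$ for all large $\omega$.

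Distinct rational functions eventually take distinct values. There are therefore at most $K$ possibilities for each $\zeta_{p,v'}$. These functions determine all quotients $p_i/p_m$, and by coprimality they determine $p$ up to a real factor. Finally, $\operatorname{lc}(p)^2=\operatorname{lc}(q)^2$, because $\Lambda\pi$ vanishes on $\mathcal F$.

The semialgebraic map $p\mapsto x(p)+\operatorname{span}\mathcal F$ thus has finite fibers on $V_0$. Its target has dimension at least $d$. ∎

We can now prove the main result.

**THEOREM 9.** *Let $(A,B)$ be a real controllable pair with $n\ge1$ states and $A$ Hurwitz. Then*

$$\operatorname{aux}(\mathcal K)=\operatorname{aux}(\mathcal C)=\frac{n(n+1)}2-\left\lfloor\frac{(\kappa+1)^2}{4}\right\rfloor .$$

*The minimum over all hyperbolic lifts is attained by the LMI of Proposition 5.*

*Proof.* We claim that every proper lift of $\mathcal C$ has dimension at least

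$$\frac{d(d+1)}2-\left\lfloor\frac{(\kappa+1)^2}{4}\right\rfloor. \tag{10}$$

For $m=1$, repeated use of Lemma 7 gives the bound $\sum_{k=0}^{\kappa}(\lfloor k/2\rfloor+1)=\lfloor(\kappa+2)^2/4\rfloor$, which equals (10). For $m\ge2$, symmetrize the lift by Lemma 6. Its face $\mathcal F$ is a proper lift of a cone with the same $\kappa$ and with $d-1$ in place of $d$. Lemma 8 and induction on $d$ prove the claim.

By (6) and Lemma 2(a), $\operatorname{aux}(\mathcal C)\ge\nu(A,B)$. The cone $\mathcal C$ is the preimage of $\mathcal K$ under a linear right inverse of $M\mapsto\Phi_M$. Lemma 2 and Proposition 5 therefore give $\operatorname{aux}(\mathcal C)\le\operatorname{aux}(\mathcal K)\le\nu(A,B)$. ∎

*Remark.* For one input the number is $\lfloor n^2/4\rfloor$. If $B$ has rank $n$, exactly one Lyapunov variable can be saved. A generic pair has $\kappa=\lceil n/m\rceil$, so for fixed $m$ and large $n$ the fraction which can be saved tends to $1/(2m^2)$.

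## 7. The $H_\infty$-norm.

Keep $(A,B)$ as in Theorem 9, and let $G(s)=C(sI-A)^{-1}B+D$ have $n_z$ outputs.

**THEOREM 10.** *If $n_z\ge m$, the cone $\mathcal E=\{(C,D,\gamma):\|G\|_\infty\le\gamma\}$ satisfies $\operatorname{aux}(\mathcal E)=\nu(A,B)$. The minimum is attained by an LMI.*

*Proof.* (i) Put $W=[C\ D]T$ and $J=T^\top\operatorname{diag}(0,I_m)T$. For $\gamma>0$, the inequality $\|G\|_\infty\le\gamma$ means $\gamma J-\gamma^{-1}W^\top W\in\mathcal K$. By Proposition 5 and a Schur complement, this holds if and only if

$$\begin{bmatrix}\mathcal M(\gamma J+L)&(WE_1)^\top&(WE_2)^\top\\WE_1&\gamma I&0\\WE_2&0&\gamma I\end{bmatrix}\succeq0\quad\text{for some }L\in\mathcal L'.$$

For $\gamma=0$ both conditions say $W=0$.

(ii) Take the tangent cone of $\mathcal E$ at $C=0$, $D=[I_m\ 0]^\top$, $\gamma=1$. It consists of the directions $(\dot C,\dot D,\dot\gamma)$ with

$$2\dot\gamma I-\dot G(j\omega)-\dot G(j\omega)^H\succeq0\quad\text{for all }\omega, \tag{11}$$

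where $\dot G$ is formed from the first $m$ rows of $\dot C$ and $\dot D$. Every Popov function occurs as the left side of (11). Indeed, in the original coordinates the upper left block of $M$ can be removed modulo $\mathcal L$ by solving a Lyapunov equation. Hence $\mathcal C$ is a linear preimage of this tangent cone. Apply Lemma 2(b) and Theorem 9. ∎

The second part of this proof used only first order information at an all-pass system. It therefore extends to nonconvex formulations.

Let $G(\theta,\cdot)$ have state space data of class $C^1$ in $\theta$, with a Hurwitz state matrix at $\theta_0$. Put $f(\theta)=\|G(\theta,\cdot)\|_\infty$. Suppose $G_0=G(\theta_0,\cdot)$ satisfies $G_0^HG_0=\gamma^2I$ on the imaginary axis, with $\gamma>0$. Let $\Delta_u(\omega)$ be the derivative of $G(\theta,j\omega)^HG(\theta,j\omega)$ at $\theta_0$ in the direction $u$.

**THEOREM 11.** *In this setting, assume that the range of $(u,t)\mapsto tI-\Delta_u$ contains all Popov functions of a pair $(A,B)$ as in Theorem 9. Let $F$ be a $C^1$ map into symmetric matrices of any size such that, for $\theta$ near $\theta_0$,*

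$$f(\theta)=\min_{z\in\mathbb R^\nu}\lambda_1(F(\theta,z)).$$

*Let $z_0$ be any minimizer for $\theta_0$. If $\nu<\nu(A,B)$, there is a vector $c$ such that $(\theta_0,z_0)$ is Clarke critical for $\lambda_1(F(\theta,z))-c^\top\theta$, while $\theta_0$ is not Clarke critical for $f(\theta)-c^\top\theta$.*

*Proof.* Both functions are composites of continuous convex functions with $C^1$ maps. Criticality thus means that all directional derivatives are nonnegative. We have $f'(\theta_0;u)=(2\gamma)^{-1}\sup_\omega\lambda_1(\Delta_u(\omega))$. By the range hypothesis, $\mathcal C$ is a linear preimage of the epigraph of $f'(\theta_0;\cdot)$.

Let the columns of $Q$ be an orthonormal basis of the top eigenspace of $F(\theta_0,z_0)$. Put

$$\phi(u)=\inf_{w\in\mathbb R^\nu}\lambda_1\big(Q^\top F'(\theta_0,z_0)(u,w)\,Q\big).$$

Then $\phi\ge f'(\theta_0;\cdot)$, and $\phi$ is finite and sublinear. Its epigraph is the closure of a set described by an LMI with $\nu$ auxiliary variables. By Lemma 2 and Theorem 9, the two functions cannot coincide. Hence $\phi(u)>f'(\theta_0;u)$ for some $u$.

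Choose $c\in\partial\phi(0)$ with $c^\top u=\phi(u)$. All directional derivatives of $\lambda_1(F(\theta,z))-c^\top\theta$ at $(\theta_0,z_0)$ are nonnegative, whereas $u$ is a descent direction for $f(\theta)-c^\top\theta$ at $\theta_0$. ∎

*Remark.* The range hypothesis holds for the single-input sensitivity function $G(K,s)=(1-K(sI-A)^{-1}B)^{-1}$ at its minimizer $K=0$. This problem has only $n$ gains, but a formulation of the above type which preserves criticality there under all linear perturbations needs at least $\lfloor n^2/4\rfloor$ further variables. Preservation of critical points by smooth parametrizations is studied in general by Levin, Kileel, and Boumal [15].

## 8. Approximate descriptions.

A frequency grid uses no auxiliary variables, but is inexact. We now determine what is possible between this extreme and the KYP lemma, for LMIs and scalar filters. Let

$$\mathcal B=\Big\{g\in\mathbb R^{n+1}:\Big|\sum_{l=0}^ng_l\exp(jl\vartheta)\Big|\le1\text{ for all }\vartheta\Big\}.$$

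After a bilinear transformation, this is the $H_\infty$ unit ball of the proper transfer functions with denominator $(s+1)^n$. Let $\nu(n,r,\varepsilon)$ be the least number of auxiliary variables in an LMI of size at most $r$ whose feasible set projects onto a set between $\mathcal B$ and $(1+\varepsilon)\mathcal B$.

**THEOREM 12.** *Let $n\ge40$ and $r\ge n^6$ be integers, and let $0<\varepsilon<1$. With $p=\lfloor n/8\rfloor$ and $\mu=\log(1/\varepsilon)/\log r$,*

$$p\min\{p,\lfloor\mu/43\rfloor\}-n\ \le\ \nu(n,r,\varepsilon)\ \le\ \min\{\lfloor n^2/4\rfloor,\ 2(n+1)\lceil2\mu\rceil\}.$$

*In particular, $n+\nu(n,r,\varepsilon)$ is within absolute constant factors of $n\min\{n,1+\mu\}$.*

*Proof.* (i) We begin with the upper bound. Theorem 10 gives $\lfloor n^2/4\rfloor$ variables with size $n+3$, so we may assume $k=\lceil2\mu\rceil\le n$. Put $\rho=\sqrt r$. Choose at most $4n\rho$ points $\vartheta_i$ such that each $\vartheta\in[0,\pi]$ is within $1/(2n\rho)$ of one of them.

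Let $w(\vartheta)=(\exp(jl\vartheta))_{l=0}^n$ and $W_i=[w(\vartheta_i),w'(\vartheta_i),\ldots,w^{(k)}(\vartheta_i)]$. For $Q\in\mathbb S^{n+1}$ with $w^HQw\equiv1$, impose

$$W_i^Hgg^\top W_i\preceq W_i^HQW_i\preceq W_i^HW_i\quad\text{for all }i. \tag{12}$$

After Schur complements, this is a real LMI of size at most $4n\rho\cdot2(2k+3)\le40n^2\rho\le r$. It depends on $Q$ only through the numbers $\sum_ll^cQ_{l,l+u}$, where $0\le u\le n$ and $0\le c\le2k$. Those with $c=0$ are fixed, so $2k(n+1)$ auxiliary variables suffice.

If $g\in\mathcal B$, the Fejér–Riesz theorem gives a real $\tilde g$ with $|g^\top w|^2+|\tilde g^\top w|^2\equiv1$. Then $Q=gg^\top+\tilde g\tilde g^\top$ has trace one and satisfies (12).

Conversely, assume (12). Then $|w^{(a)}(\vartheta_i)^HQw^{(b)}(\vartheta_i)|\le(n+1)n^{a+b}$ for $a,b\le k$. Let $\hat w$ be the Taylor polynomial of degree $k$ of $w$ at the grid point nearest to $\vartheta$, evaluated at $\vartheta$. In $\hat w^HQ\hat w$ the terms of total order at most $k$ add up to $1$. The others are bounded by

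$$(n+1)\sum_{c>k}\frac{\rho^{-c}}{c!}\le\alpha:=(n+1)\rho^{-k-1}.$$

So $|g^\top\hat w|\le1+\alpha$. With $\gamma=\max|g^\top w|$, Bernstein's inequality gives $|g^\top(w-\hat w)|\le\alpha\gamma$. Therefore

$$\gamma\le\frac{1+\alpha}{1-\alpha}\le1+4\alpha\le1+\rho^{-k}\le1+\varepsilon.$$

(ii) For the lower bound, put $k=\min\{p,\lfloor\mu/43\rfloor\}$ and assume $k\ge1$. Then $\varepsilon\le r^{-43k}$. Let $F(g,z)\succeq0$ be an admissible LMI with $\nu$ auxiliary variables. Restrict it to the affine hull of its feasible set and remove the common kernel, so that it becomes strictly feasible. Append a constant diagonal entry $1$.

As in the factorization theorem of [12], semidefinite duality gives, for each $t=\cos\vartheta$ with $\vartheta\in[0,\pi]$, a symmetric matrix $Y_t$ of size at most $r+1$ such that, on the feasible set,

$$1+\varepsilon-\operatorname{Re}\big(\exp(-4pj\vartheta)\,g^\top w(\vartheta)\big)=\operatorname{Tr}\big(Y_tF(g,z)Y_t\big).$$

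Let $q$ be a real polynomial of degree at most $2p$ with $|q|\le1$ on $[-1,1]$. Then $\exp(4pj\vartheta)(1-q(\cos\vartheta)^2)$ defines some $g\in\mathcal B$. Choose a feasible $z$ for it, and put $K_q(t,t')=\operatorname{Tr}(Y_tF(g,z)Y_{t'})$. These kernels span a space of dimension at most $n+\nu+2$. They are positive semidefinite, with $K_q(t,t)=q(t)^2+\varepsilon$. Hence

$$q(t)=0\quad\Longrightarrow\quad|K_q(t,t')|\le\sqrt{2\varepsilon}\le\beta:=r^{-21k}. \tag{13}$$

(iii) Let $x_1,\ldots,x_p$ be the zeros of the Chebyshev polynomial of degree $p$. Within distance $r^{-3}$ of each $x_i$, take $r^2$ points of $[-1,1]$ with spacing $r^{-5}$. Their matrices $Y_t$ are linearly dependent, as $r^2>\dim\mathbb S^{r+1}$. Dividing a relation by its largest coefficient singles out a point $t_i$ such that, with $T_i$ the set of remaining points,

$$Y_{t_i}=\sum_{t\in T_i}c_tY_t,\qquad|c_t|\le1. \tag{14}$$

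A polynomial $P$ of degree less than $p$ satisfies $\|P\|\le2p\max_i|P(x_i)|$ in the maximum norm of $[-1,1]$, by its discrete cosine expansion. Markov's inequality $\|P'\|\le p^2\|P\|$ then gives $\|P\|\le4p\max_i|P(t_i)|$. The Lagrange polynomials $P_i$ for the nodes $t_i$ thus have norm at most $r$.

For each $k$-element set $J\subset T_i$ define

$$q_{i,J}(x)=r^{-1}P_i(x)\prod_{t\in J}\frac{x-t}{2}.$$

This polynomial is admissible in (ii), and $|q_{i,J}(t_i)|\ge r^{-7k}$.

(iv) Form the matrix with rows $(i,J)$, columns $(i',t)$ for $t\in T_{i'}$, and entries $K_{q_{i,J}}(t_{i'},t)$. Its rank is at most $n+\nu+2$. It has at most $r^{3k}$ rows and at most $r^{3k}$ columns. By (13), its part outside the diagonal blocks $i=i'$ has spectral norm at most $r^{-18k}$.

Let $\sigma$ be the $(k+1)$st singular value of the $i$th diagonal block. This block is entrywise within $\sigma$ of a matrix of rank at most $k$. By a maximal volume choice, the latter has a set $J$ of $k$ columns which generate all its columns with coefficients of modulus at most one.

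In row $J$ of the block, the entries in these columns are at most $\beta$ in modulus, by (13). All entries of that row are therefore at most $(k+1)(\beta+\sigma)$ in modulus. Now (14) gives

$$r^{-14k}\le K_{q_{i,J}}(t_i,t_i)\le r^2(k+1)(\beta+\sigma)\le r^{3k}(\beta+\sigma).$$

Thus $\sigma\ge r^{-17k}-\beta>r^{-18k}$. The block diagonal part has at least $p(k+1)$ singular values exceeding the norm of the remainder. Consequently $n+\nu+2\ge p(k+1)$, and $\nu\ge pk-n$. ∎

*Remark.* Fix a size bound $r=n^c$ with $c\ge6$. Accuracy which is polynomial in $1/n$ then costs only $O(n)$ variables. The quadratic cost of the exact description is reached when $\log(1/\varepsilon)$ has order $n\log n$. We have proved the approximate lower bound for LMIs only. Whether it extends to hyperbolic polynomials of degree $r$ is left open.
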